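\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\title[Rates of the King and Pawns Access Structures]
{Information Rates of the King and Pawns Access Structures: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A perfect secret sharing scheme lets prescribed sets of participants recover a
secret and tells all other sets nothing about it. In the access structure
$\Gamma_n$, the secret is to be recovered by a king together with any one of $n$
pawns, or by all the pawns together. Metcalf-Burton proved that for $n\geq 2$
the information rate of $\Gamma_n$ is $\frac{n-1}{2n-3}$. We give a short,
self-contained proof of this theorem. The lower bound comes from one explicit
scheme that uses only addition and subtraction modulo $n+1$, with no finite
fields or polynomial interpolation. The upper bound is one chain of entropy
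inequalities, which slightly shortens an argument of Huang and Chen.
\end{abstract}

\maketitle

\section{Background and Motivation}

We use the definitions of Metcalf-Burton \cite{MB}. An {\it access structure} on
a finite set $P$ of participants is a family $\Gamma$ of subsets of $P$ that is
closed under taking supersets. Its members are {\it qualified}, and the other
subsets of $P$ are {\it unqualified}. A {\it (perfect) secret sharing scheme}
$\Sigma$ for $\Gamma$ consists of jointly distributed discrete random variables:
a secret $S$, whose Shannon entropy satisfies $0<H(S)<\infty$, and a {\it share}
for each participant. We give a participant and its share the same name. The
requirements on a set $X\subseteq P$ are these:
\begin{itemize}
\item if $X$ is qualified, it determines $S$, that is, $H(S|X)=0$;
\item if $X$ is unqualified, it is independent of $S$, that is, $H(S|X)=H(S)$.
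\end{itemize}
The {\it information rates} of $\Sigma$ and of $\Gamma$ are
\[
\rho(\Sigma)=\min_{x\in P}\frac{H(S)}{H(x)},
\qquad
\rho(\Gamma)=\sup_{\Sigma}\rho(\Sigma),
\]
where the supremum runs over all schemes for $\Gamma$.

For $n\geq 2$, the {\it king and $n$ pawns} structure $\Gamma_n$ has participants
$k,p_1,\dots,p_n$ and minimal qualified sets
\[
\{k,p_1\},\ \dots,\ \{k,p_n\},\quad \{p_1,\dots,p_n\}.
\]
Its unqualified sets are thus $\{k\}$ and the proper subsets of the set of pawns.
Interest in this family comes from matroid theory. By a theorem of Seymour
\cite{Seymour}, the $\Gamma_n$ with $n\geq 3$ account for all but three of the
minor-minimal access structures that are not matroid-related. Mart\'i-Farr\'e and
Padr\'o \cite{MF} used Seymour's list to show that a rate above $\frac23$ forces
an access structure to be matroid-related.

Stinson \cite{Stinson} found $\rho(\Gamma_3)$, and Metcalf-Burton \cite{MB} found
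$\rho(\Gamma_n)$ for all $n\geq 2$. Her upper bound adds up two families of
strengthened submodular inequalities. Her lower bound mixes two schemes, one of
them derived from Shamir's polynomial scheme \cite{Shamir} over a prime field
with more than $2n-1$ elements. The theorem was extended to families of bipartite
structures by Farr\`as, Metcalf-Burton, Padr\'o and V\'azquez \cite{FMPV} and by
Csirmaz, Mat\'u\v{s} and Padr\'o \cite{CMP}, and to certain extensions of matroid
ports by Huang and Chen \cite{HC}. These papers also construct two schemes and
mix them. The shortest earlier proof of the upper bound that we know is
\cite[Lemma~1]{HC}.

Our main simplification is in the lower bound. We mask the secret, once for each
pawn, with one-time pads that sum to zero. A single coordinate of these same
pads, handed to the king, does the work of Shamir's scheme. There is then only
one scheme to check, and the check takes a few lines and quotes no other
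construction. The gain in the upper bound is smaller. Like Huang and Chen, we
estimate the joint entropy of $n-1$ pawns from both sides, and our estimate from
below is theirs. For the estimate from above we condition on the secret, so that
plain subadditivity replaces their use of strengthened submodularity along a
chain of qualified sets. None of the results cited in this section is used in
the proof.

\section{Results}

The theorem to be proved is the following.

\begin{thm}[Metcalf-Burton \cite{MB}]\label{main}
For every $n\geq 2$,
\[
\rho(\Gamma_n)=\frac{n-1}{2n-3}.
\]
\end{thm}

We begin with the upper bound. Fix any scheme for $\Gamma_n$. A share of infinite
entropy would make the rate zero, so we may suppose that all entropies are
finite. Write $h=H/H(S)$ for entropy measured in units of the secret. We use only
the chain rule, the nonnegativity of entropy, and the fact that conditioning
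cannot increase entropy.

\begin{la}\label{pawn}
If $p$ is a pawn and $Q$ is the set of all the other pawns, then
\[
h(p|Q)\geq 1
\qquad\text{and}\qquad
h(p|k,S)\leq h(p)-1.
\]
\end{la}

\begin{proof}
Let $X$ be $Q$ or $\{k\}$. Since $X\cup\{p\}$ is qualified and $X$ is not,
\[
h(p|X)=h(p,S|X)=h(S|X)+h(p|X,S)=1+h(p|X,S).
\]
The case $X=Q$ gives the first claim. The case $X=\{k\}$ gives the second,
because $h(p|k)\leq h(p)$.
\end{proof}

\begin{thm}\label{upper}
For $n\geq 2$, every scheme for $\Gamma_n$ has information rate at most
$\frac{n-1}{2n-3}$.
\end{thm}

\begin{proof}
The set $A=\{p_1,\dots,p_{n-1}\}$ is unqualified, hence independent of $S$.
Therefore
\begin{align*}
h(p_1)+(n-2)\;\leq\; h(A)\;=\;h(A|S)
&\;\leq\; h(k)+\sum_{i=1}^{n-1}h(p_i|k,S)\\
&\;\leq\; h(k)+\sum_{i=1}^{n-1}h(p_i)-(n-1).
\end{align*}
The first inequality is the chain rule for $h(A)$, in which each term after
$h(p_1)$ is at least $1$ by Lemma~\ref{pawn}. The second follows from
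$h(A|S)\leq h(k|S)+h(A|k,S)$ and subadditivity. The third is Lemma~\ref{pawn}
again. Cancelling $h(p_1)$ leaves
\[
h(k)+\sum_{i=2}^{n-1}h(p_i)\geq 2n-3,
\]
so one of the $n-1$ participants $x$ on the left has
$H(x)/H(S)\geq\frac{2n-3}{n-1}$.
\end{proof}

We now describe a scheme $\Sigma$ that meets this bound. Let $G$ be the additive
group of integers modulo $n+1$. The secret is a uniformly random vector
\[
S=(a,b)\in G\times G^{n-2}=G^{n-1}.
\]
Independently of $S$ and of each other, choose
\begin{itemize}
\item a tuple $(r_1,\dots,r_n)$ of vectors in $G^{n-1}$, uniformly subject to
$r_1+\dots+r_n=0$, and
\item a uniformly random vector $t\in G^{n-2}$.
\end{itemize}
Let $u_i$ be the first coordinate of $r_i$. The shares are
\[
k=(u_1,\dots,u_{n-1},\;t),
\qquad
p_i=(S+r_i,\;b+t)\quad(1\leq i\leq n).
\]
When $n=2$, the vectors $b$ and $t$ are empty.

\begin{thm}\label{lower}
For $n\geq 2$, $\Sigma$ is a secret sharing scheme for $\Gamma_n$, and
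$\rho(\Sigma)\geq\frac{n-1}{2n-3}$.
\end{thm}

\begin{proof}
It suffices to check the minimal qualified sets and the maximal unqualified sets.

{\it All the pawns} recover the secret from $\sum_{i=1}^n(S+r_i)=nS=-S$.

{\it The king and a pawn $p_i$} recover it as well. The pawn holds $a+u_i$ and
$b+t$. The king knows $t$ and every $u_j$, since $u_n=-(u_1+\dots+u_{n-1})$.

{\it The king alone} holds only values chosen independently of $S$.

{\it The pawns other than $p_j$} hold $\bigl((S+r_i)_{i\neq j},\,b+t\bigr)$. Every
choice of $(r_i)_{i\neq j}$ extends to exactly one tuple with sum zero, so
$\bigl((r_i)_{i\neq j},\,t\bigr)$ is uniform on $(G^{n-1})^{n-1}\times G^{n-2}$.
Given any value of $S$, what these pawns hold is a translate of that uniform
vector, and so is uniform too. It is therefore independent of $S$.

Finally, each share consists of $(n-1)+(n-2)$ elements of $G$, so its entropy is
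at most $(2n-3)\log|G|$, while $H(S)=(n-1)\log|G|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
No scheme for $\Gamma_n$ has rate above $\frac{n-1}{2n-3}$ by
Theorem~\ref{upper}, and $\Sigma$ reaches this rate by Theorem~\ref{lower}.
\end{proof}

\section{Acknowledgments}

The last displayed inequality in the proof of Theorem~\ref{upper} is due to
Metcalf-Burton \cite{MB}, and the route to it is a variant of that of Huang and
Chen \cite{HC}. The identity in the proof of Lemma~\ref{pawn} is standard. The
division of the secret into $1$ and $n-2$ coordinates also comes from \cite{MB},
and on the last $n-2$ coordinates $\Sigma$ is essentially the second scheme of
that paper. Pads that sum to zero are a form of the classical additive $(n,n)$
threshold scheme, for which see \cite{Stinson}.

\end{document}
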